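# The Degree Threshold for Strong Duality in Random Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how nonlinear a Lagrangian must be in order to remove the duality gap of a typical integer program. We consider 0-1 packing problems with $n$ independent random items and a fixed number $m$ of binding constraints, the items having a positive Lipschitz density on the unit cube. For price functions that are polynomials of degree $d$ in the constraint values, we prove that the threshold for strong duality is $n/\sqrt{\ln n}$. With probability tending to one, the gap is exactly zero if $d$ is of larger order and positive if $d$ is of smaller order. Below the threshold, the best polynomial of growing degree $d$ is asymptotically as strong as the $p$th power reformulation of Li and Sun with $p=d^2$, and a Chebyshev reformulation with only $m$ multipliers matches it. The power $p=n^\gamma$ closes a fraction $\min\{1,\gamma/2\}^2$ of the gap in the limit, and the threshold for an optimal primal-dual pair is $p=n^2/\ln n$. For $m\ge2$, primal feasibility of the Lagrangian relaxation is not monotone in $p$. It holds at $p=1$ and above this threshold, but for growing $p$ below the threshold its limiting probability is at most $(m+1)2^{-m}$.

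**Key words:** Lagrangian duality, polynomial price function, $p$th power reformulation, random integer programming, strong duality

## 1. Introduction

We study the 0-1 packing problem

$$(IP)\qquad \min\ f(x)=-\sum_{j=1}^n c_jx_j\quad\text{s.t.}\quad g(x)=\sum_{j=1}^n a_jx_j\le b,\quad x\in X=\{0,1\}^n, \tag{1}$$

where $c_j\ge0$, $a_j\in\mathbb R^m_+$ and $b>0$. Let $x^*$ be an optimal solution and $f^*=f(x^*)$. Raising both sides of each constraint to a power $p\ge1$ leaves the problem unchanged, but turns its Lagrangian dual into

$$\theta(p)=\max_{\lambda\ge0}\ \min_{x\in X}\Big\{f(x)+\sum_{i=1}^m\lambda_i\big(g_i(x)^p-b_i^p\big)\Big\}. \tag{2}$$

The classical bound $\theta(1)$ is the value of the linear programming relaxation. In the terminology of Li and White (2000), $\lambda$ is an *optimal generating multiplier* (OGM) vector if $x^*$ solves the inner problem in (2). If $\lambda$ is also dual optimal, then $(x^*,\lambda)$ is an *optimal primal-dual pair*.

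The power transformation originates with Li (1995) and was carried over to integer programming by Li and White (2000) and Li and Sun (2000). For general problems on a finite set, Li and Sun (2006) proved that $\theta(p)\to f^*$. They also proved that, for large $p$, the relaxation at a dual optimum has a feasible solution and an optimal primal-dual pair exists. Their proofs are limit arguments and do not show how large $p$ must be.

It is equally natural to ask whether some other polynomial would do better than a power. Let $\mathcal P_d$ be the set of polynomials $P$ on $\mathbb R^m$ of degree at most $d$ with $P\le0$ on the box $[0,b]$. Define

$$\operatorname{val}(P)=\min_{x\in X}\{f(x)+P(g(x))\},\qquad \Theta(d)=\sup_{P\in\mathcal P_d}\operatorname{val}(P)\le f^*. \tag{3}$$

This is a polynomial version of price function duality (see Wolsey (1981)). We do not require $P$ to be separable, convex or monotone. Other routes to a zero gap use nonsmooth penalties (Feizollahi et al. (2017)) or dualize redundant constraints (Cifuentes et al. (2024)).

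The purpose of this paper is to determine the strength of (2) and (3) on random instances. All results are proved under Assumption 1 below: $m$ is fixed, the items are independent with a positive Lipschitz density on the unit cube, and $b$ is proportional to $n$ with every constraint binding in the linear relaxation. With probability tending to one, or in probability as appropriate, the following hold.

1. If $d\gg n/\sqrt{\ln n}$, then $\Theta(d)=f^*$. If $d\ll n/\sqrt{\ln n}$, then $\Theta(d)<f^*$ and no optimal price function generates $x^*$ (Theorem 4).
2. For $1\ll d\ll n/\sqrt{\ln n}$, the bounds $\Theta(d)$ and $\theta(d^2)$ improve on $\theta(1)$ by asymptotically the same amount. So does a Chebyshev reformulation of degree $d$ (Theorem 5).
3. The fraction of the gap $f^*-\theta(1)$ closed by (2) is $\min\{1,\ln p/(2\ln n)\}^2+o(1)$. For (3) it is $\min\{1,\ln d/\ln n\}^2+o(1)$ (Corollary 1).
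4. There is no OGM vector if $p\ll n^2/\ln n$, and there is an optimal primal-dual pair if $p\gg n^2/\ln n$ (Theorem 2).

In addition, for $1\ll p\ll n^2/\ln n$, the probability that dual search yields any feasible point tends to a constant $\alpha_m\le(m+1)2^{-m}$ that depends only on $m$ (Theorem 3). At $p=1$ it always yields one.

The classical gap of random packing problems was bounded by $O(\ln^2n/n)$ by Lueker (1982) and Dyer and Frieze (1989). Extensions are due to Borst, Dadush, Huiberts and Tiwari (2023) and Borst, Dadush and Mikulincer (2023), and consequences for branch-and-bound to Dey et al. (2021). We take from these works the idea of changing only items of small reduced cost.

A nonlinear dual depends on the joint position of many near-optimal points. We therefore prove a Poisson limit for the image set $\{(g(x),f(x))\}$ over a range of magnifications. The moment argument adapts the one used for number partitioning by Borgs et al. (2001, 2009), and the local limit argument follows Stone (1965). The lower bound for polynomials applies Markov's inequality on a net, an idea due to Ehlich and Zeller (1964) and familiar from Nisan and Szegedy (1994).

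Section 2 describes the model, and Section 3 the local structure of the image set. Section 4 treats the $p$th power and Chebyshev reformulations. Section 5 treats arbitrary polynomial price functions. Section 6 contains concluding remarks.

## 2. Random Model and Reduced Costs

**ASSUMPTION 1.** *The number $m$ is fixed. The vectors $(c_j,a_j)$ are independent with a common density $h$, which is positive and Lipschitz on $[0,1]^{1+m}$ and zero elsewhere. Moreover, $b=n\beta$, where $\beta=\mathbb E[a_1\mathbf 1\{c_1>\lambda^0\cdot a_1\}]$ for a fixed vector $\lambda^0$ with positive components.*

For uniform data this includes $b_1=\dots=b_m=\beta_0n$ for every $\beta_0\in(0,1/2)$. The solution $x^*$ is almost surely unique.

We write $|\cdot|$ for the maximum norm and "w.h.p." for "with probability tending to one as $n\to\infty$". The symbols $O_P$ and $o_P$ denote order in probability. The letter $C$ denotes positive constants that depend only on $m,h,\lambda^0$ and on quantities declared fixed. The parameters $p$ and $d$ are deterministic and may depend on $n$.

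Put

$$h_{\lambda,u}(a)=h(\lambda\cdot a+u,a),\qquad \rho=2\int h_{\lambda^0,0}(a)\,da>0,\qquad \chi=\frac{6m}{\pi^2\rho}.$$

The function $h_{\lambda,u}$ is a bounded Lipschitz function cut off to the polytope $\{a\in[0,1]^m\mid 0\le\lambda\cdot a+u\le1\}$. Hence, for $(\lambda,u)$ near $(\lambda^0,0)$,

$$h_{\lambda,u}\ \text{is Lipschitz in the } L^1 \text{ norm with respect to } \lambda,\ u \text{ and translations of } a. \tag{4}$$

An optimal classical multiplier $\lambda^*$ minimizes the sample average of the convex functions $\lambda\cdot\beta+(c_j-\lambda\cdot a_j)^+$. Their expectation has gradient zero at $\lambda^0$ and the positive definite Hessian $\int aa^Th_{\lambda^0,0}(a)\,da$ there. For convex functions with these properties and bounded subgradients, the sample minimizers lie within $O_P(n^{-1/2})$ of $\lambda^0$ (Niemiro (1992)). Thus w.h.p.

$$\lambda^*\in\Lambda=\{\lambda\mid |\lambda-\lambda^0|\le n^{-1/2}\ln n\}.$$

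In particular $\lambda^*>0$. By general position, the linear relaxation then has exactly $m$ fractional variables, which we call *basic*, and $\lambda^*$ is unique. Define

$$r_j=|c_j-\lambda^*\cdot a_j|,\quad x_j^0=\mathbf 1\{c_j>\lambda^*\cdot a_j\},\quad \sigma_j=1-2x_j^0,\quad t=b-g(x^0).$$

Only the basic items have $r_j=0$. We identify $x\in X$ with the set $S=\{j\mid x_j\ne x_j^0\}$ and put

$$y(x)=g(x)-b=\sum_{j\in S}\sigma_ja_j-t,\qquad r(x)=\sum_{j\in S}r_j.$$

Then

$$f(x)=\theta(1)+r(x)-\lambda^*\cdot y(x). \tag{5}$$

The *core* consists of the items with $r_j\le n^{-3/4}$. The *core data* are $\lambda^*$, $t$ and the list of the triples $(\sigma_j,r_j,a_j)$ in the core, with the basic items first.

**LEMMA 1.** *The law of the core data is within $o(1)$, in total variation, of a law of the following form. A vector $\lambda$ is drawn from some distribution on $\Lambda$. Given $\lambda$, the vector $(a_1,\dots,a_m,t)$ has a density bounded by $C$ and supported in $[0,m]^{m^2+m}$. Independently of this vector, $n-m$ items are drawn from $h$, and those with $|c_j-\lambda\cdot a_j|\le n^{-3/4}$ form the rest of the core.*

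*Proof.* Let $A$ have columns $a_1,\dots,a_m$, and define $\lambda$ by $c_j=\lambda\cdot a_j$ for $j\le m$. The pair $(\lambda,A)$ has density $|\det A|\prod_{j\le m}h_{\lambda,0}(a_j)$. For $\lambda\in\Lambda$, and up to a null event, the first $m$ items are the basic ones exactly when

$$t=b-\sum_{j>m}a_j\mathbf 1\{c_j>\lambda\cdot a_j\}\in A[0,1]^m.$$

The number of other core items is binomial with mean $O(n^{1/4})$. The probability that it exceeds $n^{1/3}$ decays faster than any power of $n$, so we may discard this event.

Condition on $\lambda$, $A$ and the core. Let $\Sigma$ be the contribution to the above sum of the first $n-m-\lfloor n^{1/3}\rfloor$ noncore items. Its law depends only on $\lambda$, and $t=b-\Sigma-\Sigma'$, where $\Sigma'$ is independent of $\Sigma$ and $|\Sigma'|\le n^{1/3}$.

The law of each summand of $\Sigma$ is a mixture that gives weight at least $1/C$ to the uniform law on a fixed small cube. By Fourier inversion, a sum of at least $n/C$ such uniform vectors has a density with Lipschitz constant $O(n^{-(m+1)/2})$. Apart from a part of mass $O(e^{-n/C})$, the law of $\Sigma$ therefore has a density $Q_\lambda$ with this Lipschitz constant. On $[0,m]^m$, the conditional law of $t$ thus differs from $Q_\lambda(b)\,dt$ by $O(n^{1/3-(m+1)/2})$ in total variation.

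There are $\binom nm$ choices of basic items, and $\Lambda$ has volume $O(n^{-m/2}\ln^mn)$. The total error is therefore $O(n^{-1/6}\ln^mn)$. In the approximating measure, normalized to mass one, the nonbasic core has the stated law. Given $\lambda$, the density of $(A,t)$ is proportional to

$$|\det A|\prod_{j\le m}h_{\lambda,0}(a_j)\,\mathbf 1\{t\in A[0,1]^m\}.$$

This function is bounded, and its integral is bounded away from zero on $\Lambda$. □

Probabilities and expectations concerning the core will be computed under the law of Lemma 1, conditionally on $\lambda$ and uniformly in $\lambda\in\Lambda$. Conclusions that hold w.h.p., in probability or in distribution then transfer to $(IP)$.

## 3. Local Structure of the Image Set

A *scale* is a sequence $k\to\infty$ with $k\le\ln^2n$. Given a scale, put

$$\ell=e^{-k},\qquad \eta=e^{-\sqrt k},\qquad \tau=\chi k/n,\qquad Z=\prod_{j\in\text{core}}(1+e^{-r_j/\tau}),$$

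and define $s$ by $Ze^{s/\tau}\ell^m=k^{(m+1)/2}$. The magnified coordinates of $x$ are

$$Y(x)=y(x)/\ell,\qquad z(x)=(r(x)-s)/\tau.$$

Let $\mathbb G$ be the probability measure $\mathbb G(S)=e^{-r(S)/\tau}/Z$ on subsets of the core. It includes the items independently, with probabilities $q_j=1/(1+e^{r_j/\tau})$, and

$$\ell^m=k^{(m+1)/2}e^{z(S)}\,\mathbb G(S). \tag{6}$$

For an axis-parallel cube $B$ and an interval $J$ of length at most one, define the normalized count

$$N(B,J)=\frac{\ell^m}{\operatorname{vol}B}\ \#\{S\subseteq\text{core}\mid y(S)\in B,\ z(S)\in J\}.$$

We first evaluate it on cubes of side $\eta$, and then pass to the much smaller side $\ell$.

**LEMMA 2.** (i) *$s/\tau=mk/2+O_P(\sqrt k)$.*

(ii) *With probability at least $1-Ce^{-k/C}$, we have $N(B,J)\le Ce^{\sup J}$ for all cubes $B$ of side $\eta$ and all $J$.*

(iii) *There are random variables $W_n\le C$ with $\ln W_n=O_P(1)$ such that, for each fixed $J$,*

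$$e^{-u}N(B,u+J)=W_n\int_Je^z\,dz+o_P(1),$$

*uniformly over $|u|\le k^{1/3}$ and over cubes $B$ of side $\eta$ contained in $\{|y|\le k^{1/3}\}$.*

*Proof.* Put $v_j=(\sigma_ja_j,r_j/\tau)$ and

$$\nu(da,dw)=\chi\big(h_{\lambda^0,0}(a)+h_{\lambda^0,0}(-a)\big)\,da\,dw,\qquad w\ge0.$$

If $|\psi(a,w)|\le Ce^{-w/2}$, then $\sum_{\text{core}}\psi(v_j)$ has variance $O(k)$ and, by (4), mean $k\int\psi\,d\nu+O(1)$. Hence

$$\sum_{\text{core}}\psi(v_j)=k\int\psi\,d\nu+O_P(\sqrt k). \tag{7}$$

The measure $\nu$ is symmetric in $a$, its $w$-marginal is $(6m/\pi^2)\,dw$, and

$$\int_0^\infty\ln(1+e^{-w})\,dw=\int_0^\infty\frac{w\,dw}{1+e^w}=\frac{\pi^2}{12}.$$

Thus $\ln Z=mk/2+O_P(\sqrt k)$, which gives (i).

Consider $U=(y(S),z(S))=\sum_{j\in S}v_j-(t,s/\tau)$ under $\mathbb G$. By (7) and (i), its mean $\bar U$ is $O_P(\sqrt k)$. Its covariance divided by $k$ tends in probability to a fixed positive definite matrix $\Gamma$, and $\sum q_j|v_j|^3=O_P(k)$.

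We claim that, with probability at least $1-Ce^{-k/C}$,

$$|\mathbb E_{\mathbb G}e^{i\omega\cdot U}|\le\exp\big(-k\min\{1,|\omega|^2\}/C\big)\qquad\text{for all }|\omega|\le\eta^{-2}. \tag{8}$$

The left side is at most $\exp(-\sum q_j(1-q_j)(1-\cos\omega\cdot v_j))$. Outside an event of probability $Ce^{-k/C}$, at least $k/C$ nonbasic items have $r_j\le\tau$. For these items $q_j(1-q_j)\ge1/6$, and the $v_j$ are independent with a bounded density on $[-1,1]^{m+1}$.

Fix $\omega$ with $|\omega|\ge1/(m+1)$. Each of these items satisfies $1-\cos\omega\cdot v_j\ge1/C$ with probability at least $1/2$. By Hoeffding's inequality, a quarter of them do so except with probability $e^{-k/C}$. A union bound over a net of small constant mesh, which has $e^{O(\sqrt k)}$ points, proves (8) for all such $\omega$. Smaller $\omega$ follow by scaling, since $1-\cos u$ is comparable to $u^2$ on $[-1,1]$.

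Now let $\psi$ be a fixed continuous integrable function whose Fourier transform has compact support, and put $\psi_\eta(y,z)=\eta^{-m}\psi(y/\eta,z)$. Apply Fourier inversion to

$$I(u)=k^{(m+1)/2}\,\mathbb E_{\mathbb G}\psi_\eta(U-u),\qquad u\in\mathbb R^{m+1}.$$

By (8), the frequencies $|\omega|\ge1$ contribute $O(k^{(m+1)/2}\eta^{-m}e^{-k/C})=o(1)$. On the remaining frequencies, substitute $\omega=\omega'/\sqrt k$. The integrand is then dominated by a fixed Gaussian function, so $\sup_u|I(u)|\le C$. Lyapunov's central limit theorem and dominated convergence further give

$$\sup_u\Big|I(u)-\mathfrak n\big((u-\bar U)/\sqrt k\big)\int\psi\Big|=o_P(1),$$

where $\mathfrak n$ is the centered normal density with covariance $\Gamma$.

The function $e^z\mathbf 1\{y\in[0,1]^m,z\in J\}$ is Riemann integrable with compact support. It can therefore be squeezed between two such functions $\psi$ with arbitrarily close integrals. In view of (6), this proves (ii), and also (iii) with $W_n=\mathfrak n(\bar U/\sqrt k)$. □

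For cubes $\mathbf B=(B_1,\dots,B_R)$ and intervals $\mathbf J=(J_1,\dots,J_R)$, define

$$\mathcal M(\mathbf B,\mathbf J)=\mathbb E\sum_{S_1,\dots,S_R}\ \prod_{i=1}^R\frac{\ell^m}{\operatorname{vol}B_i}\mathbf 1\{y(S_i)\in B_i,\ z(S_i)\in J_i\},$$

where the sum is over distinct subsets of the core.

**LEMMA 3.** *Fix $R\ge1$ and $\varepsilon>0$. Suppose that the cubes $B_i,B_i'$ have sides at least $\varepsilon\ell$ and that each $B_i\cup B_i'$ has diameter at most $\eta$. Then*

$$|\mathcal M(\mathbf B,\mathbf J)-\mathcal M(\mathbf B',\mathbf J)|\le C\eta\,k^{R(m+1)/2}\prod_{i=1}^R(1+e^{\sup J_i}).$$

*For $R=1$ the last factor may be replaced by $e^{\sup J_1}$.*

*Proof.* Condition on the $\sigma_j$ and $r_j$ of the core. This determines $\mathbb G$ and all $z(S)$. The nonbasic $a_j$ remain independent, with densities proportional to $h_{\lambda,-\sigma_jr_j}$.

Call a tuple of sets *good* if each of its members contains two nonbasic items that belong to no other member. Call it *bad* otherwise. Under independent sampling from $\mathbb G$, an item with $r_j\le\tau$ belongs to a specified member alone with probability at least $1/C$. Therefore, for tuples of any length at most $R$, the expected $\mathbb G$-mass of the bad tuples is at most $Ce^{-k/C}\le C\eta$.

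By (4), the sum of two nonbasic vectors $\sigma_ja_j$ has a bounded Lipschitz density. For a good tuple, conditioning on all the other vectors shows that $(y(S_1),\dots,y(S_R))$ has a density with Lipschitz constant $C$. The averages of this density over $\prod B_i$ and $\prod B_i'$ differ by at most $C\eta$. Summing with the help of (6) gives the required bound for the good tuples.

For a bad tuple, choose a maximal linearly independent subfamily of the vectors $(1,\mathbf 1_{S_i})$, say of size $R'$. The first coordinate represents $-t$. The subfamily has a nonsingular integer minor of order $R'$. By Lemma 1, the corresponding vectors $y(S_i)$ then have a joint density bounded by $C$. So the tuple contributes at most $C\ell^{mR'}$ to either moment.

The subfamily is itself bad. This is clear if $R'=R$. If $R'<R$, some other member of the tuple is a linear combination of the subfamily. Were the subfamily good, its private items would force all coefficients to be 0 or 1, and the first coordinate would force their sum to be 1. This contradicts distinctness.

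Finally, a subspace of dimension $R'$ contains at most $2^{R'}$ vectors with 0-1 entries. Each bad subfamily therefore has at most $C$ extensions. Summing over the bad subfamilies by (6) completes the proof. □

For a cube of side $\eta$, (6) always gives $N(B,J)\le\eta^{-m}k^{(m+1)/2}e^{\sup J}$. Together with Lemma 2 (ii), this bounds every fixed moment of $e^{-\sup J}N(B,J)$ by a constant. Lemma 3 with $R=1$ now yields

$$\mathbb EN(B,J)\le Ce^{\sup J}\quad\text{for every cube } B \text{ with side between } \ell \text{ and } \eta. \tag{9}$$

**THEOREM 1.** *At any scale, let $\Xi_n$ be the point process $\{(Y(x),z(x))\mid x\in X\}$.*

(i) *Every subsequence has a further subsequence along which $\Xi_n$ converges in distribution to a process $\Xi$ that, given a random number $W>0$, is Poisson with intensity $We^z\,dY\,dz$.*

(ii) *For fixed $\varepsilon,M>0$, all points with $z+\varepsilon|Y|\le M$ lie within distance $O_P(1)$ of the origin.*

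(iii) *For fixed $M>0$, there are w.h.p. points with $z\le-M$, within distance $O_P(1)$ of the origin, whose $Y$-components contain $[-M,M]^m$ in their convex hull.*

*Proof.* A set $S$ that is not contained in the core has $z(S)\ge(n^{-3/4}-s)/\tau$. This tends to infinity in probability, so such sets can be ignored.

(i) Pass to a subsequence along which $W_n$ converges in distribution to some $W\in(0,C]$. Fix cubes $B_1,\dots,B_R$ and intervals $J_1,\dots,J_R$. The $R$th factorial moment measure of $\Xi_n$ assigns to $\prod(B_i\times J_i)$ the value $\mathcal M(\ell\mathbf B,\mathbf J)\prod\operatorname{vol}B_i$.

By Lemma 3, we may replace each $\ell B_i$ in $\mathcal M$ by the cube $B^0$ of side $\eta$ centered at the origin, with error $o(1)$. We may then allow repeated sets, since their contribution is $O((\ell/\eta)^m)$. By Lemma 2 (iii) and the moment bound preceding (9),

$$\mathbb E\prod_iN(B^0,J_i)\to\mathbb EW^R\prod_i\int_{J_i}e^z\,dz.$$

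So the factorial moments converge to those of $\Xi$. They determine its law because $W$ is bounded.

(ii) Sum (9) over the unit cells of $(Y,z)$-space that meet $\{z+\varepsilon|Y|\le M\}$. The series converges, uniformly in $n$.

(iii) Almost surely, $\Xi$ has a point with $z<-M$ in each of the $2^m$ regions $\{\pm Y_1>M,\dots,\pm Y_m>M\}$. The claim follows from (i). □

To prove tightness or convergence, it suffices to do so along a further subsequence of any given subsequence. By Skorokhod's representation theorem we may then assume that $\Xi_n\to\Xi$ and $\lambda^*\to\lambda^0$ almost surely, and that the radii in (ii) stay bounded for all rational $\varepsilon,M$. We call this *passing to the limit*.

The *critical scale* is $k=\ln(n/\ln n)$. At this scale $\ell=\ln n/n$ and $\tau/\ell\to\chi$. Let $V(x)=\max_iY_i(x)^+$ denote the magnified constraint violation. Part (ii) of the next lemma plays the role of the winner and loser gaps of Beier and Vöcking (2006).

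**LEMMA 4.** *At the critical scale:*

(i) *$Y(x^*)$ and $z(x^*)$ are $O_P(1)$, and $f^*=\theta(1)+s+O_P(\tau)$.*

(ii) *There are random $\delta,K>0$, with $1/\delta$ and $K$ both $O_P(1)$, such that w.h.p.*

$$f(x)-f^*\ge\tau\,(\delta-KV(x))\qquad\text{for all }x\ne x^*. \tag{10}$$

*Proof.* By (5) and the positivity of $\lambda^0$,

$$F(x):=\frac{f(x)-\theta(1)-s}{\tau}=z-\frac\ell\tau\lambda^*\cdot Y\ \ge\ z+|Y|/C-CV.$$

Theorem 1 (ii) shows that $F\ge-O_P(1)-CV$ on $X$. It also shows that, for fixed $M$, the points with $V\le1$ and $F\le M$ stay in a bounded region.

Pass to the limit. Almost surely $\Xi$ has points with $Y<0$, has no point with a zero coordinate, and has no two points with the same value of $z-\lambda^0\cdot Y/\chi$. So the point of $x^*$ converges to the unique best point with $Y<0$, which proves (i). Moreover, for some $\delta>0$ and all large $n$, every other $x$ with $V(x)\le\delta$ has $F(x)\ge F(x^*)+\delta$. For $V(x)>\delta$, the lower bound on $F$ gives (10) when $K$ is large. □

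The next lemma shows that nearly efficient points are densely spread over a region of diameter proportional to $n$.

**LEMMA 5.** *There is a constant $0<\varepsilon_0\le\min_i\beta_i$ with the following property. If $\delta_nn/\ln n\to\infty$, then w.h.p. every $v\in[0,\varepsilon_0n]^m$ admits an $x\in X$ with*

$$|y(x)+v|\le\delta_n,\qquad f(x)\le f^*+C(|v|+\delta_n).$$

*Proof.* We work at the critical scale. After decreasing $\delta_n$, we may assume that $\delta_n=K\ell$ with $K\to\infty$ and $K\le k$. By (5) and Lemma 4 (i), the second inequality follows from the first if $r(x)\le s+C(|v|+\delta_n)$. Note that $s>0$ w.h.p.

*Case 1: $|v|\le\ln^4n/n$.* For $u\in\mathbb Z^m$ with $|u|\le k^4$, put

$$B_u=\delta_n(u+[0,1]^m),\qquad w_u=(1+|u|)^{m+1},\qquad J_u=\ln w_u+[0,1].$$

All these cubes lie in the cube $B^0$ of side $\eta$ centered at the origin. Expand the square below. Applying Lemma 3 to the off-diagonal terms and (9) to the diagonal terms gives

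$$\mathbb E\big(N(B_u,J_u)-N(B^0,J_u)\big)^2\le CK^{-m}w_u+C\eta k^C.$$

By Lemma 2 (iii), if $\varepsilon$ is small and $n$ is large, then with probability close to one $N(B^0,J_u)\ge\varepsilon w_u$ for all $u$. By Chebyshev's inequality, the probability that this holds and some $N(B_u,J_u)$ vanishes is at most

$$C\varepsilon^{-2}\Big(K^{-m}\sum_uw_u^{-1}+\eta k^C\Big)\to0.$$

So w.h.p. every $B_u\times J_u$ is occupied. The cube containing $-v$ supplies a point with $r(x)\le s+C\tau(1+|u|)\le s+C(|v|+\delta_n)$.

*Case 2: $\ln^4n/n<|v|\le m$.* Apply Lemma 2 (i) and (iii) at the scale $\ln^2n$, for which $\eta=1/n$. W.h.p. every point of $[-m,m]^m$ is within $1/n$ of $y(S)$ for some subset $S$ of the core with $r(S)\le C\ln^4n/n$. This suffices.

*Case 3: $|v|>m$.* Fix linearly independent $e^1,\dots,e^m\in(0,1)^m$ with $\lambda^0\cdot e^i<1$, and a small $\varepsilon>0$. W.h.p., for each of the $2m$ vectors $\pm e^i$, at least $n/C$ noncore items have $\sigma_ja_j$ within $\varepsilon$ of that vector. Take $\lceil C_1|v|\rceil$ items from each group, which is possible if $\varepsilon_0$ is small.

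The convex hull of the $2m$ group averages contains a fixed ball about the origin. For a suitable constant $C_1$, the vector $-v$ is therefore a combination of the chosen $\sigma_ja_j$ with coefficients in $[0,1]$. A basic solution has at most $m$ fractional coefficients, so rounding down leaves an error of norm at most $m$. Correct this error by a subset of the core, as in Case 2. The resulting $x$ has $r(x)\le C|v|$. □

## 4. pth Power and Chebyshev Reformulations

Let $T_d$ be the Chebyshev polynomial of degree $d$. Since $g\ge0$, the constraints $T_d(2g_i(x)/b_i-1)\le1$ are equivalent to those of $(IP)$. Denote the value of their Lagrangian dual by $\theta_T(d)$. Clearly $\theta_T(d)\le\Theta(d)$.

We treat the two reformulations together. For $\xi\ge-1$, let

$$\varphi(\xi)=\frac{(1+\xi)^p-1}{p}\qquad\text{or}\qquad\varphi(\xi)=\frac{T_d(1+2\xi)-1}{2p}\ \ \text{with } p=d^2,$$

and put $e(\xi)=\varphi(\xi)-\xi$. After rescaling the multipliers, the Lagrangian is

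$$L_\varphi(x,\lambda)=f(x)+\sum_i\lambda_ib_i\,\varphi(y_i(x)/b_i).$$

Its dual value $\theta_\varphi$ is $\theta(p)$ or $\theta_T(d)$, respectively. By linear programming duality, this value is attained, and

$$\theta_\varphi=\min\{\mathbb E_\mu f\mid\mathbb E_\mu\varphi(y_i/b_i)\le0,\ i=1,\dots,m\}, \tag{11}$$

where $\mu$ ranges over the probability distributions on $X$. Every point in the support of an optimal $\mu$ minimizes $L_\varphi(\cdot,\lambda)$ for every optimal $\lambda$ (cf. Theorem 1 of Li and Sun (2006)). By (11) and Jensen's inequality, $\theta(p)$ is nondecreasing in $p$.

**LEMMA 6.** *For both choices of $\varphi$:*

(i) *$\varphi(\xi)\ge\max\{\xi,-1/p\}$.*

(ii) *$e(\xi)\le Cp\xi^2$ if $p|\xi|\le1/2$. As $p\to\infty$ and $p\xi\to0$, we have $e(\xi)=(\gamma_0+o(1))p\xi^2$, where $\gamma_0=1/2$ for the power and $\gamma_0=1/3$ for $T_d$.*

(iii) *$e(\xi)\ge\min\{p\xi^2,|\xi|\}/C$ if $p\ge C$.*

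*Proof.* For the power, all claims follow from Taylor's formula and convexity.

For $T_d$, part (ii) follows from $T_d'(1)=d^2$, $T_d''(1)=d^2(d^2-1)/3$ and $0\le T_d^{(j)}(1)\le d^{2j}$. Convexity then gives (i) and (iii) for $\xi\ge0$. For $\xi=-\sin^2\vartheta$ with $0<\vartheta\le\pi/2$,

$$\varphi(\xi)=-\frac{\sin^2d\vartheta}{d^2},\qquad\frac{\varphi(\xi)}{\xi}=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2\le1. \tag{12}$$

This proves (i). For $d\ge2$, the ratio decreases on $(0,\pi/d]$ and is at most $1/4$ on $[\pi/d,\pi/2]$. Together with (ii), this proves (iii). □

By (5),

$$L_\varphi(x,\lambda^*)=\theta(1)+r(x)+\sum_i\lambda_i^*b_i\,e(y_i/b_i),$$

so $\theta_\varphi\ge\theta(1)$. For $p\ge C$, the last sum is at least $|y|/C-Cn/p$ by Lemma 6 (iii). Theorem 1 (ii) and Lemma 4 (i), at the critical scale, then give

$$f^*-\theta_\varphi\le Cn/p+O_P(\ln n/n). \tag{13}$$

For bounded $p$, (13) follows from $\theta_\varphi\ge\theta(1)$.

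**THEOREM 2.** *Under Assumption 1, the following hold for both reformulations.*

(i) *If $p\ln n/n^2\to0$, then w.h.p. there is no OGM vector for $x^*$.*

(ii) *If $p\ln n/n^2\to\infty$, then w.h.p. $(x^*,\lambda)$ is an optimal primal-dual pair for every dual optimal $\lambda$.*

*Proof.* We use the critical scale, so that $p\ell/n=p\ln n/n^2$.

(i) Fix $\varepsilon>0$ with $\varepsilon\sum_i\lambda_i^0<\chi/2$. By Theorem 1 (iii) and Lemma 4 (i), there is w.h.p. a distribution $\mu$, supported on points with $z\le z(x^*)-1$ and $|Y|=O_P(1)$, such that $\mathbb E_\mu Y_i=Y_i(x^*)-\varepsilon$ for all $i$. By (5), $\mathbb E_\mu f<f^*$ w.h.p. By Lemma 6, w.h.p.

$$\mathbb E_\mu\,b_i\varphi(y_i/b_i)\le y_i(x^*)-\varepsilon\ell+O_P(p\ell^2/n)<b_i\varphi(y_i(x^*)/b_i).$$

Hence $\mathbb E_\mu L_\varphi(\cdot,\lambda)<L_\varphi(x^*,\lambda)$ for every $\lambda\ge0$.

(ii) Let $\mu$ solve (11). Lemma 6 (i) gives $\mathbb E_\mu y_i^+\le b_i/p$, so $\mathbb E_\mu V\le Cn/(p\ell)\to0$. By weak duality and (10),

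$$0\ge(\mathbb E_\mu f-f^*)/\tau\ge\delta\,(1-\mu(x^*))-K\,\mathbb E_\mu V.$$

Thus $\mu(x^*)\to1$ in probability, and w.h.p. $x^*$ lies in the support of $\mu$. □

We now describe dual search below this threshold.

**THEOREM 3.** *Under Assumption 1, let $p\to\infty$ and $p\ln n/n^2\to0$. Let $s$ belong to the scale $k=\frac12\ln(p/\ln p)$. The following hold for both reformulations.*

(i) *$\theta_\varphi=\theta(1)+s+O_P(\ln p/n)$. In particular,*

$$\theta_\varphi-\theta(1)=\frac{3m^2}{4\pi^2\rho}\cdot\frac{\ln^2p+O_P(\ln^{3/2}p)}{n}.$$

(ii) *W.h.p. the Lagrangian relaxations at the dual optimal multipliers all have the same $m+1$ solutions. The probability that one of these is feasible in $(IP)$ tends to a constant $\alpha_m$ that depends only on $m$, and*

$$2^{1-m}\le\alpha_m\le(m+1)2^{-m}.$$

*Proof.* Here $\ell^2=\ln p/p$. Consequently $p\ell/n\to0$, $\ell/\tau\to\infty$ and $p\ell^2/(n\tau)\to2/\chi$. Write $\lambda=\lambda^*+(\tau/\ell)\zeta$. By (5),

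$$\frac{L_\varphi(x,\lambda)-\theta(1)-s}{\tau}=z+\zeta\cdot Y+\frac1\tau\sum_i\lambda_ib_i\,e(\ell Y_i/b_i). \tag{14}$$

Let $D_n(\zeta)$ be the minimum of (14) over $X$, and pass to the limit. The restriction $\lambda\ge0$ eventually admits any fixed bounded set of $\zeta$. By Lemma 6 (ii), the last term in (14) converges, locally uniformly in $(\zeta,Y)$, to

$$\Phi(Y)=\sum_i\frac{2\gamma_0\lambda_i^0}{\chi\beta_i}\,Y_i^2.$$

For bounded $\zeta$, Lemma 6 (iii) bounds the same term below by $\min\{|Y|^2,(\ell/\tau)|Y|\}/C$. So (14) is eventually at least $z+|Y|-C$, and its minimizers stay in a bounded region by Theorem 1 (ii). It follows that $D_n$ converges locally uniformly to

$$D(\zeta)=\min_{(Y,z)\in\Xi}\{z+\Phi(Y)+\zeta\cdot Y\}.$$

Since $\Xi$ has points with $Y$ in every open orthant, $D(\zeta)\to-\infty$ as $|\zeta|\to\infty$. By concavity, the maximizers of $D_n$ stay bounded and $\max D_n\to\max D$. This proves the first claim in (i). The second follows from Lemma 2 (i), which gives

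$$s=\frac{3m^2}{\pi^2\rho}\cdot\frac{k^2+O_P(k^{3/2})}{n}. \tag{15}$$

At a maximizer of $D$, the origin lies in the convex hull of the vectors $Y$ of the points attaining the minimum. Almost surely, no $m+2$ of the points $(Y,z+\Phi(Y))$ lie on a hyperplane, and the origin is not in the affine hull of $m$ of the vectors $Y$. So exactly $m+1$ points attain the minimum, and their vectors $Y$ span a simplex with the origin in its interior. In particular, the maximizer of $D$ is unique.

For large $n$, only the $m+1$ corresponding points of $\Xi_n$ can attain the minimum at a maximizer of $D_n$. All of them do, because the origin must be a convex combination of their gradients in $\zeta$, and these gradients converge to the vertices of the simplex.

A point is feasible exactly when $Y\le0$, and almost surely no vertex has a zero coordinate. The probability in (ii) therefore tends to the probability $\alpha_m$ that the simplex has a vertex in the negative orthant. Rescaling the axes and shifting $z$ reduce the limit problem to $\Phi(Y)=\sum Y_i^2$ and $W=1$. So $\alpha_m$ depends only on $m$, and not on the subsequence.

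By reflection symmetry, $2^m\alpha_m$ is the expected number of orthants that contain a vertex. This number lies between $2$ and $m+1$. □

The limiting simplex is a cell of the Gaussian–Delaunay tessellation studied by Gusakova et al. (2022). For $m=1$ we obtain $\alpha_1=1$, in agreement with Theorem 4 of Li and Sun (2006). For $m\ge2$ we have $\alpha_m\le3/4$. Yet at $p=1$ the feasible point $x^0$ solves the relaxation, and for $p\gg n^2/\ln n$ so does $x^*$, w.h.p. Increasing $p$ thus first destroys primal feasibility, with probability bounded away from zero, and only later restores it.

## 5. Polynomial Price Functions and Strong Duality

A price function in (3) may be chosen after the instance is seen. We show that a good one is nevertheless smooth near $b$.

**LEMMA 7.** *Let $d\ge1$ and $d\sqrt{\ln n}/n\to0$. Put $L=\varepsilon_0n$ and $v_0=L/d^2$. W.h.p., every $P\in\mathcal P_d$ with $\operatorname{val}(P)\ge\theta_T(d)$ satisfies*

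$$|\nabla P(u)|\le C,\qquad|\nabla^2P(u)|\le C/v_0\qquad\text{for }|u-b|\le v_0/10.$$

*Proof.* Put $G(v)=-P(b-v)$, which is nonnegative on $[0,L]^m$. Since $v_0\gg\ln n/n$, (13) shows that w.h.p.

$$G(-y(x))\le f(x)-\operatorname{val}(P)\le f(x)-f^*+Cv_0\qquad\text{for all }x\in X.$$

Choose $\delta_n$ with $\ln n/n\ll\delta_n\ll v_0$, and apply Lemma 5 to the points of $[\delta_n,L-\delta_n]^m$. We obtain a $2\delta_n$-net of $[0,L]^m$, contained in that cube, on which

$$0\le G(v)\le C(|v|+v_0).$$

Let

$$Q(u)=v_0\,\frac{1-T_d(1-2u/L)}{2u},\qquad H(v)=G(v)\prod_{i=1}^mQ(v_i).$$

Then $Q$ is a polynomial of degree $d-1$ with $Q(0)=1$. By (12), $0\le Q(u)\le\min\{1,v_0/u\}$ on $(0,L]$. Hence $|H|\le Cv_0$ on the net.

Markov's inequality states that differentiation multiplies the maximum modulus of a polynomial of degree $D$ on $[0,L]$ by at most $2D^2/L$. The degree of $H$ in each variable is at most $2d$. Writing $\|\cdot\|$ for the maximum modulus on $[0,L]^m$, we get $\|\partial_iH\|\le8\|H\|/v_0$. Therefore

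$$\|H\|\le Cv_0+16m\delta_n\|H\|/v_0,$$

and so $\|H\|\le Cv_0$.

Repeated use of Markov's inequality in the Taylor expansions at the origin gives two estimates for complex arguments:

$$|H(v)|\le e^{8m}\|H\|\ \ \text{if }|v|\le v_0,\qquad |Q(u)-1|\le e^{2/5}-1<\tfrac12\ \ \text{if }|u|\le v_0/5.$$

Thus $|G|\le Cv_0$ on the polydisc of radius $v_0/5$. Cauchy's estimates finish the proof. □

Let $P$ be as in Lemma 7, and let $\mu$ be a distribution on $X$ with $\mathbb E_\mu y=0$ and $|y|\le v_0/10$ on its support. Averaging $f+P\circ g$ and using (5) and Taylor's formula, we obtain

$$\operatorname{val}(P)\le\theta(1)+\mathbb E_\mu r+P(b)+C\,\mathbb E_\mu|y|^2/v_0,\qquad P(b)\le0. \tag{16}$$

We can now prove the main result.

**THEOREM 4.** *Let Assumption 1 hold.*

(i) *If $d\sqrt{\ln n}/n\to\infty$, then w.h.p. $\Theta(d)=f^*$. This value is attained by a separable $P\in\mathcal P_d$ for which $x^*$ minimizes $f+P\circ g$.*

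(ii) *If $d\ge1$ and $d\sqrt{\ln n}/n\to0$, then $(f^*-\Theta(d))\,n/\ln n\to\infty$ in probability. Moreover, w.h.p. there is no optimal $P\in\mathcal P_d$ for which $x^*$ minimizes $f+P\circ g$.*

*Proof.* Both parts use the critical scale.

(i) We stretch the Chebyshev polynomials slightly, so that they take the value 1 at $g(x^*)$. Write $g_i(x^*)=b_i\cos^2\vartheta_i$ with $0\le\vartheta_i\le\pi/2$. By Lemma 4 (i), $\vartheta_i=O_P(\sqrt{\ell/n})$. Let $\vartheta_i'$ be the least multiple of $\pi/d$ that is at least $\vartheta_i$, and put $b_i'=g_i(x^*)/\cos^2\vartheta_i'$. Since $d^2\ell/n\to\infty$,

$$0\le b_i'-b_i=O_P\big(\sqrt{n\ell}/d+n/d^2\big)=o_P(\ell).$$

With $\delta$ and $K$ from (10), define

$$P(u)=\frac{\delta\tau}{4m}\sum_{i=1}^m\big(T_d(2u_i/b_i'-1)-1\big).$$

Then $P\in\mathcal P_d$. Also $P(g(x^*))=0$, because $\cos2d\vartheta_i'=1$.

W.h.p. $b_i'-b_i\le\delta\ell/(2K)$ for all $i$. Lemma 6 (i) then gives, w.h.p. for all $x\in X$,

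$$\frac{P(g(x))}{\tau}\ge-\frac\delta2+\frac{\delta d^2\ell}{Cn}\Big(V(x)-\frac{\delta}{2K}\Big)^+\ge KV(x)-\delta.$$

By (10), $f(x)+P(g(x))\ge f^*$ on $X$, with equality at $x^*$.

(ii) The Chebyshev dual attains its value, so it suffices to consider the polynomials of Lemma 7. Fix $M>0$. By Theorem 1 (iii), there is w.h.p. a distribution $\mu$ with $\mathbb E_\mu y=0$, supported on points with $z\le-M$ and $|y|=O_P(\ell)$. Since $\ell/v_0\to0$, (16) shows that w.h.p. all these polynomials satisfy

$$\operatorname{val}(P)\le\theta(1)+s+P(b)-(M-1)\tau. \tag{17}$$

As $M$ is arbitrary and $P(b)\le0$, the first claim follows from Lemma 4 (i). That lemma and the gradient bound of Lemma 7 also give

$$f^*+P(g(x^*))\ge\theta(1)+s+P(b)-O_P(\tau),$$

where the error term depends on neither $P$ nor $M$. Comparing this with (17) and letting $M$ grow proves the second claim. □

**THEOREM 5.** *Under Assumption 1, let $d\to\infty$ and $d\sqrt{\ln n}/n\to0$. Then $\Theta(d)$, $\theta_T(d)$ and $\theta(d^2)$ differ from one another by $O_P(\ln d/n)$. Each of them exceeds $\theta(1)$ by*

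$$\Big(\frac{3m^2}{\pi^2\rho}+o_P(1)\Big)\frac{\ln^2d}{n}.$$

*Proof.* Use the scale of Theorem 3 with $p=d^2$. By that theorem, both $\theta_T(d)$ and $\theta(d^2)$ equal $\theta(1)+s+O_P(\tau)$.

At this scale $\ell/v_0\to0$ and $\ell^2/v_0=O(\tau)$. Theorem 1 (iii) supplies w.h.p. a distribution $\mu$ with $\mathbb E_\mu y=0$, supported on points with $z\le0$ and $|y|=O_P(\ell)$. By (16), $\Theta(d)\le\theta(1)+s+O_P(\tau)$. The result follows from $\Theta(d)\ge\theta_T(d)$ and (15). □

**COROLLARY 1.** *Under Assumption 1, for arbitrary sequences $p\ge1$ and $d\ge1$,*

$$\frac{\theta(p)-\theta(1)}{f^*-\theta(1)}=\min\Big\{1,\frac{\ln p}{2\ln n}\Big\}^2+o_P(1),\qquad\frac{\Theta(d)-\theta(1)}{f^*-\theta(1)}=\min\Big\{1,\frac{\ln d}{\ln n}\Big\}^2+o_P(1).$$

*The second formula also holds with $\theta_T(d)$ in place of $\Theta(d)$.*

*Proof.* By Lemma 4 (i) and Lemma 2 (i), the denominator is $(3m^2/(\pi^2\rho)+o_P(1))\ln^2n/n$. Put $p=d^2$ in the statements about $d$. After passing to a subsequence, we are in one of three cases.

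If $p\to\infty$ and $p\le n^2/\ln^{3/2}n$, apply Theorems 3 and 5. If $p>n^2/\ln^{3/2}n$, then (13) shows that the remaining gap is $o_P(\ln^2n/n)$. If $p$ is bounded, the bounds eventually lie between $\theta(1)$ and $\max\{\theta(\ln n),\Theta(\lceil\ln n\rceil)\}$, and the first case shows that the ratios tend to zero. □

**EXAMPLE 1.** Consider the knapsack problem with uniform profits and weights and $b=n/4$. Here $\lambda^0=3/4$ and $\rho=2$. For $1\ll p\ll n^2/\ln n$, the $p$th power raises the dual bound by asymptotically $3\ln^2p/(8\pi^2n)$. The power $p=n$ closes one quarter of the gap in the limit, and w.h.p. no multiplier generates $x^*$. The Chebyshev reformulation closes the same fraction at degree $\lceil\sqrt n\rceil$. At degree $n$, a suitable polynomial w.h.p. leaves no gap at all.

## 6. Concluding Remarks

For random packing problems with a fixed number of binding constraints, we have located the degree at which polynomial Lagrangians attain strong duality and the power at which the $p$th power reformulation acquires an optimal primal-dual pair. Chebyshev polynomials reduce the required degree to its square root. Below the threshold, no polynomial of the same degree closes an asymptotically larger fraction of the gap, even if it couples the constraints.

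These results concern the strength of the duals. We make no claim about the cost of solving the nonlinear relaxations, and the exact price function in Theorem 4 (i) is constructed from $x^*$. We have not determined the limiting probabilities when $d$ or $p$ is exactly of the threshold order. Problems in which $m$ grows with $n$, and problems on combinatorial sets such as spanning trees or assignments, are also left open.
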